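# Ranking Financial Networks under Fire Sales: a Hazard Rate Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does spreading interbank debt evenly make banks safer when they are also linked by fire sales? We study this question in the clearing model of Chen, Liu and Yao, with random net worths. Our exact results assume that the initially solvent banks have i.i.d. net worths, all banks hold equal amounts of the illiquid asset, external debts are senior, interbank debts are large, and sale revenue increases with volume. The complete network then gives the stochastically highest market price among all strongly connected networks, for all shocks and markets, if and only if net worth has an increasing hazard rate. It gives the lowest price if and only if the hazard rate decreases. The opposite extreme is a limit of hierarchical networks. The number of failures is ranked accordingly when the density is log-concave or log-convex. For exponential net worths, neither the law of the price nor that of the number of failures depends on the network. The proofs treat a debt network as the scheduling discipline of a single server. We also prove asymptotic rankings for large systems with unequal banks, debts of equal seniority and multiple equilibria, in terms of a modified hazard rate. With equal seniority, the complete network is shown to be safest only among networks with bounded exposures and few short cycles.

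**Keywords:** Systemic risk, financial network, fire sales, stochastic order, hazard rate, scheduling

## 1 Introduction

A failing bank harms other banks in two ways. Its creditors are not repaid in full, and its asset sales lower the price at which everyone else can raise cash. Chen, Liu and Yao [6] combine these channels in one clearing model and show how to compute its equilibrium for a given network. A regulator, however, rarely observes the network, and may wish to change it. She needs to know how the outcome varies across networks, and which network is the safest.

The authors of [6] explore this numerically, with complete, ring-like and core-periphery networks. They find that topology matters much less than market liquidity, and that the complete network is the best of the three under small shocks and the worst under large ones. They also notice that the clearing equations are the traffic equations of a queueing network, and suggest that queueing methods could be brought to bear on systemic risk.

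We take up that suggestion through a different correspondence. We regard each bank as a *job* whose size is its net worth, and the losses as the work done by a *single server*. The network is then the scheduling discipline. This makes it possible to compare all connected networks at once.

### 1.1 Contribution of the Current Paper

The main result is Theorem 7. It concerns a finite system with senior external debts and large interbank debts, whose sound banks have i.i.d. net worths. Illiquid holdings are equal, and sale revenue increases with volume. The networks compared need only be strongly connected.

If net worth has an increasing hazard rate, the complete network stochastically maximizes the equilibrium price. If it has a decreasing hazard rate, the complete network stochastically *minimizes* the price, even for arbitrarily small shocks. Both conditions are necessary. We identify the other extreme as well, and rank the equilibrium number of failures when the density is log-concave or log-convex. In this model, therefore, whether diversification stabilizes the system depends on the distribution of capital.

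The boundary case is an irrelevance theorem (Corollary 8). With exponential net worths, the ring, the star and the complete network all produce the same law for the number of failures and the same explicit law for the price. The pessimistic halves of the rankings also hold for small interbank debts and for debts of equal seniority (Corollary 9).

Section 4 allows unequal sizes, equal seniority and multiple equilibria. When a fraction $\kappa$ of each bank's unpaid debt falls on other banks, the role of the hazard rate is played by $f/(1-\kappa F)$, where $f$ and $F$ are the density and distribution function of net worth. The equilibrium rankings there are asymptotic. They yield a version of the transition observed in [6]: under the conditions of Corollary 12, the complete network goes from safest to most fragile as a common shock grows.

### 1.2 Related Literature

The clearing model is due to Eisenberg and Noe [10], and fire sales were added by Cifuentes, Ferrucci and Shin [7]. We use the sale rule of [6] and its treatment of senior debts. The revenue condition that gives uniqueness is due to Amini, Filipović and Minca [4].

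The comparison of complete and incomplete networks goes back to Allen and Gale [2]. The closest result is that of Acemoglu, Ozdaglar and Tahbaz-Salehi [1]. For regular networks with large debts and two-point returns, they show that the complete network is the most stable under small shocks and among the least stable under large ones. Their unshocked banks have identical capital, which is an extreme case of an increasing hazard rate. We allow dispersed capital, irregular networks and an endogenous price, and we order entire distributions.

Cabrales, Gottardi and Vega-Redondo [5] show, in a model of linear risk sharing, that dense connections are optimal for thin-tailed shocks and segmentation for fat-tailed ones. Our reversal occurs among connected debt networks, with the shock held fixed. Glasserman and Young [11] use increasing failure rates of shocks to bound contagion probabilities without reference to topology. Amini and Feinstein [3] study network design as an optimization problem. Donaldson, Piacentino and Yu [8] use geometrically graded debts to implement a priority rule, and Lemma 2 uses the same device.

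In queueing theory, Righter and Shanthikumar [14, 15] proved that least-attained-service and nonpreemptive disciplines are extremal for the queue length under monotone hazard rates or likelihood ratios; see [13, Theorems 3.1 and 3.2]. Once a network is recognized as a discipline, our statement on the number of failures at a *fixed* price is in substance theirs. Fire sales require comparisons of truncated residual work, both at a fixed time and at a completion time. We prove these by an interpolation argument, using a reflection of the kind found in Marshall and Olkin [12].

### 1.3 Paper Organization

Section 2 treats the network at a fixed price, and Section 3 adds the market. Section 4 relaxes the assumptions on sizes, seniority and demand. Section 5 gives examples and Section 6 concludes. The proofs are in the appendix.

## 2 Basic Model: A Network as a Scheduling Discipline

### 2.1 Notations

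Vectors are rows, and $\Sigma x$ is the sum of the components of $x$. Inequalities, minima $\wedge$, and positive and negative parts $x^\pm$ are componentwise. A scalar subtracted from a vector is subtracted from each component. "Increasing" and "decreasing" are meant weakly. We write $Y\le_{st}Z$ if $\mathbb P(Y>x)\le\mathbb P(Z>x)$ for all $x$.

For a distribution function $F$ with density $f$, let $\bar F=1-F$. We call $F$ *IFR* (increasing failure, or hazard, rate) if $\bar F$ is log-concave on $[0,\infty)$, that is, if $f/\bar F$ increases there. We call it *DFR* if $\bar F$ is log-convex there. Log-concave densities, such as the normal and the uniform, are IFR. Log-convex densities, such as mixtures of exponentials, are DFR.

### 2.2 Clearing with Senior Debts

There are $n\ge2$ banks. Bank $i$ owes $\ell_i$ to other banks, of which a fraction $p_{ij}$ is owed to bank $j$. The matrix $P$ is stochastic with zero diagonal. We call it *connected* if it is irreducible. External debts are senior, as in [6, Section 2.4].

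Let $e_i$ be the net worth of bank $i$ when interbank claims are valued in full, and let $\lambda_i$ be its unpaid interbank debt. The losses received are $u=\lambda P$. The clearing condition and the remaining equity $r$ are

$$\lambda=\ell\wedge(\lambda P-e)^+,\qquad r=(e-\lambda P)^+. \tag{1}$$

Bank $i$ *fails* if $r_i=0$ and *survives* otherwise. Let $K(r)$ be the number of failures.

We compare networks holding $e$ fixed. If $\ell$ is proportional to the stationary distribution of $P$, each bank's interbank claims equal its interbank debts, so no other balance sheet item has to change.

**Lemma 1.** *Let $P$ be connected.*

*(i) If $\Sigma e>0$, the equation*

$$\lambda=(\lambda P-e)^+ \tag{2}$$

*has a unique solution, and every $\lambda'\ge0$ with $\lambda'\le(\lambda'P-e)^+$ lies below it. Put $r^P(e)=(e-\lambda P)^+$ in this case, and $r^P(e)=0$ if $\Sigma e\le0$.*

*(ii) The solution $\lambda$ decreases in $e$. The map $r^P$ is increasing, piecewise linear and 1-Lipschitz in the $L_1$ norm, and $\Sigma r^P(e)=(\Sigma e)^+$.*

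*(iii) There is a constant $\Gamma(P)$, equal to $n-1$ for the ring and the complete network, such that every solution of (1) has $r=r^P(e)$ whenever $\min_i\ell_i>\Gamma(P)\,\Sigma e^-$.*

With large interbank debts, then, the network cannot change total equity. It only determines how that equity is divided.

Two divisions serve as benchmarks. We write $r^\circ$ for that of the *complete network*, $p_{ij}=1/(n-1)$. The *sequential rule* $r^\sharp$ starts from $e^+$ and charges the deficit $\Sigma e^-$ to bank 1 until its equity is exhausted, then to bank 2, and so on. The ring implements this rule, in ring order, when only one bank has a deficit. In general the rule is a limit of hierarchical networks.

**Lemma 2.** *If $p_{ij}=m_j/\sum_{l\ne i}m_l$ for $j\ne i$, with positive weights $m_j$, then $r^P_j(e)=(e_j-m_ja)^+$ for a common level $a\ge0$. For $m_j=\varepsilon^j$, we have $r^P\to r^\sharp$ uniformly on bounded sets as $\varepsilon\to0$.*

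### 2.3 Connections to Single-Server Scheduling

Imagine releasing the deficits gradually. A bank absorbs losses until its net worth is used up, just as a job receives service until it is complete. No loss leaves the system while some bank survives, so the server never idles.

Moreover, a surviving bank pays in full whatever its remaining equity. The flow of losses therefore cannot depend on that equity, and the server does not know the remaining job sizes.

The complete network serves all unfinished jobs at the same rate. The sequential rule is first-come-first-served.

### 2.4 Ranking Networks at a Fixed Price

**Assumption 3.** The banks in a set $\mathcal S$ are *sound*: their book net worths $X_i$ are i.i.d. with density $f$ on $(0,\infty)$. The other banks are *shocked*: their net worths are arbitrary constants $X_i\le0$, with total deficit $W$.

By conditioning, the rankings below also apply when all $n$ net worths are i.i.d. on the real line, or i.i.d. given a common factor. Only the shape of the (conditional) law on $(0,\infty)$ matters.

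Suppose that every bank marks down its assets by $\delta\ge0$, so that $e=X-\delta$. For $c>0$ put

$$T_c(r)=\sum_{i=1}^n(c-r_i)^+ .$$

We shall see that this is the cash raised by fire sales.

**Theorem 4.** *Under Assumption 3, let $P$ be connected and evaluate all equity vectors at $X-\delta$. If $F$ is IFR, then for every $c>0$,*

$$T_c(r^\circ)\le_{st}T_c(r^P)\le_{st}T_c(r^\sharp),\qquad K(r^\circ)\le_{st}K(r^P)\le_{st}K(r^\sharp).$$

*If $F$ is DFR, all the inequalities are reversed.*

## 3 General Model: Adding Market Liquidity

### 3.1 The Market-Clearing Price

Each bank holds $\bar s$ units of an illiquid asset, counted in $X_i$ at the face value 1. At price $q$, the markdown is $\delta=(1-q)\bar s$.

As in [6], a bank first uses its liquid funds and then sells what it needs to pay its debts. Its cash shortfall is $(u_i+\bar s-X_i)^+$, so it sells

$$s_i=\bar s\wedge\frac{(u_i+\bar s-X_i)^+}{q},\qquad\text{or equivalently}\qquad qs_i=(\bar s-\delta-r_i)^+ . \tag{3}$$

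An *equilibrium* satisfies (1) with $e=X-\delta$, the sale rule (3), and $q=Q(\sum_is_i)$, where $Q$ is the inverse demand function.

**Assumption 5.** (i) $Q$ is continuously differentiable on $[0,n\bar s]$, with $Q(0)=1$ and $Q'<0$, and $sQ(s)$ is strictly increasing. (ii) In each network considered, $\min_i\ell_i>\Gamma(P)(W+n\bar s)$.

For $Q(s)=e^{-\gamma s}$, part (i) means that $0<\gamma n\bar s\le1$.

Let $\bar\delta=(1-Q(n\bar s))\bar s<\bar s$ be the largest possible markdown. The cash that banks seek and the cash that the market supplies are

$$C(\delta)=T_{\bar s-\delta}\big(r(X-\delta)\big),\qquad R(\delta)=q\,Q^{-1}(q).$$

**Lemma 6.** *Under Assumption 5, let $r$ be $r^P$ with $P$ connected, or $r^\sharp$. Then $C-R$ is continuous and strictly decreasing on $[0,\bar\delta]$, and has one zero $\delta^*$.*

This zero is the equilibrium markdown. We write $q^P$ and $K^P$ for the equilibrium price and number of failures, and similarly $q^\circ,K^\circ$ and $q^\sharp,K^\sharp$. By Lemmas 2 and 6, $q^\sharp$ is a limit of equilibrium prices of connected networks.

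### 3.2 The Safest and the Most Fragile Networks

**Theorem 7.** *Let Assumptions 3 and 5 hold, and let $P$ be any connected network.*

*(i) If $F$ is IFR, then*

$$q^\sharp\le_{st}q^P\le_{st}q^\circ .$$

*If $F$ is DFR, both inequalities are reversed.*

*(ii) If $f$ is log-concave, then*

$$K^\circ\le_{st}K^P\le_{st}K^\sharp .$$

*If $f$ is log-convex, both inequalities are reversed.*

*(iii) Fix $n\ge3$, with one shocked bank. If $q^P\le_{st}q^\circ$ for all connected $P$ and all admissible $W,\bar s,Q$, then $F$ is IFR. The same conclusion follows if $K^\circ\le_{st}K^P$ always holds. The reversed inequalities imply that $F$ is DFR.*

Under IFR, a bank that has already absorbed a large loss is probably close to failure, so new losses are best sent elsewhere. Under DFR, surviving a large loss is evidence of strength. A hierarchical network keeps sending losses to a bank that has shown it can bear them, whereas the complete network reaches every weak bank.

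### 3.3 When the Network Is Irrelevant

**Corollary 8.** *Under Assumptions 3 and 5, let $f(x)=he^{-hx}$. Then the law of $q^P$ and the law of $K^P$ are the same for all connected $P$. For $Q(n\bar s)\le q\le1$,*

$$\mathbb P(q^P\ge q)=\mathbb P\left(\sum_{i=1}^{(|\mathcal S|-\Pi)^+}(\xi_i\wedge q\bar s)\ \ge\ q\,\big(n\bar s-Q^{-1}(q)\big)\right), \tag{4}$$

*where $\Pi$ is Poisson with mean $h\,(W+n(1-q)\bar s)$, the $\xi_i$ are exponential with rate $h$, and all are independent. In the setting of Theorem 7(iii), no other $F$ makes either law independent of the network for all $W,\bar s,Q$.*

The network still determines which banks fail. The law of their number depends only on the size of the system, the shock, capital and the market.

Losses that escape to outside creditors can only help the banks. This gives network-free bounds beyond Assumption 5(ii). In particular they cover the main model of [6], in which all debts rank equally. There $\lambda$ is total unpaid debt, $P$ has all row sums below one, and clearing is given by (2).

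**Corollary 9.** *Let Assumptions 3 and 5(i) hold. Consider any equilibrium of either a connected network with senior external debts and arbitrary $\ell$, or an arbitrary network with equal seniority and row sums below one. Its price is stochastically at least $q^\sharp$ if $F$ is IFR, and at least $q^\circ$ if $F$ is DFR. Its number of failures is stochastically at most $K^\sharp$ if $f$ is log-concave, and at most $K^\circ$ if $f$ is log-convex.*

## 4 Unequal Banks, Equal Seniority, and Multiple Equilibria

Now let bank $i$ have size $m_i>0$, with $\Sigma m=1$. Its book net worth is $m_iX_i$, and it holds $m_i\bar s$ units of the asset. The $X_i$ are i.i.d. with a density $f$ on $[-w,\infty)$, finite variance $\sigma^2$, and $F(0)>0$. Thus $e_i=m_i(X_i-\delta)$.

Every row of $P$ sums to $\kappa\in(0,1]$, and clearing is given by (2). The case $\kappa<1$ is equal seniority. The case $\kappa=1$ is the model of Section 2.2, with $P$ connected and debts large. The *complete network* now means $p_{ij}=\kappa m_j/(1-m_i)$ for $j\ne i$.

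At price $q$, let $V(q)$ be the total quantity sold and $D(q)$ the total size of the failed banks.

**Proposition 10.** *Let $\kappa=1$ and fix $q$. If $F$ is IFR, the complete network minimizes both $\mathbb EV(q)$ and $\mathbb ED(q)$ among connected networks. If $F$ is DFR, it maximizes both.*

To compare equilibria, consider a sequence of systems with $H=\sum_im_i^2\to0$. Let $Q$ be any continuous, positive, decreasing function on $[0,\bar s]$ with $Q(0)=1$. There may be several equilibria. As in [6], we select the greatest:

$$q^*=\max\{q\in[Q(\bar s),1]:q\le Q(V(q))\},\qquad D^*=D(q^*).$$

If $\kappa=1$, we assume aggregate solvency: $\mathbb EX_1>(1-Q(\bar s))\bar s$.

Let $\Lambda(x)=\mathbb E(x-X_1)^+$. For each price define

$$G(x)=x-\kappa\Lambda(\delta+x),\qquad \varphi_1(x)=F(\delta+x),\qquad \varphi_2(x)=\Lambda(\bar s+x)-\Lambda(\delta+x).$$

The function $G$ is increasing and concave, negative at 0, and eventually positive. It has a unique zero $a>0$, which is continuous in $q$. Put $\hat D(q)=\varphi_1(a)$ and $\hat V(q)=\varphi_2(a)/q$, and define $\hat q$ like $q^*$, with $\hat V$ in place of $V$.

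We exclude tangency: if $\hat q>Q(\bar s)$, we assume that there are prices $q<\hat q$, arbitrarily close to $\hat q$, with $q<Q(\hat V(q))$. Finally, define the *modified hazard rate*

$$h_\kappa=\frac{f}{1-\kappa F}.$$

**Theorem 11.** *Under the assumptions of this section, the following hold as $H\to0$.*

*(i) For complete networks, $q^*\to\hat q$ and $D^*\to\hat D(\hat q)$ in probability.*

*(ii) If $h_\kappa$ decreases on $[0,\infty)$, then every sequence of networks satisfies $q^*\ge\hat q-o_{\mathbb P}(1)$ and $\limsup\mathbb ED^*\le\hat D(\hat q)$.*

*(iii) We have $q^*\le\hat q+o_{\mathbb P}(1)$ and $\liminf\mathbb ED^*\ge\hat D(\hat q)$ in each of two cases:*

- *$\kappa=1$ and $F$ is IFR.*
- *$\kappa<1$; the networks satisfy, for a fixed $\kappa'<1$,*

$$mP\le\kappa'm,\qquad\sum_im_i(z_{ii}-1)\to0,\quad\text{where }(z_{ij})=(I-P)^{-1}; \tag{5}$$

*and $h_\kappa$ increases on $[0,\bar x+\bar s]$, where $\bar x=\kappa'(w+\bar s)/(1-\kappa')$.*

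The first condition in (5) bounds each bank's exposure relative to its size. The second says that few losses return to the bank that sent them, as in a long ring. The matrix $(z_{ij})$ is the one that defines the resilience index of [6].

**Corollary 12.** *In Theorem 11 let $\kappa<1$ and $X_i=Y_i-w$, where $Y_i\ge0$ and $w$ is a common shock. Suppose that the modified hazard rate of $Y_i$ increases on $[0,y_0]$ and decreases afterwards. If $w+\bar s\le(1-\kappa')y_0$, the complete network is asymptotically safest among networks satisfying (5). If $w\ge y_0$, it is asymptotically the most fragile of all networks with row sums $\kappa$. Both statements refer to the price and to the expected size of the failed banks.*

## 5 Numerical Illustrations

Take eleven banks, one of which has deficit $W=1$, and let the other ten have mean net worth 1. At the face value of the asset, some sound bank fails with probability $1-\bar F(1/10)^{10}$ in the complete network and $F(1)$ in the ring. By Theorem 4, every connected network with large debts lies between these values.

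| $\bar F(x)$ | Hazard rate | Complete | Ring |
|---|---|---|---|
| $(1+2x)e^{-2x}$ | increasing | 0.162 | 0.594 |
| $e^{-x}$ | constant | 0.632 | 0.632 |
| $(1+x)^{-2}$ | decreasing | 0.851 | 0.750 |

Table 1: Probability of contagion for the same shock and the same mean capital.

For Corollary 12, let $Y_i$ have density $ye^{-y}$ and let $\kappa=1/2$. The modified hazard rate is $2y/(e^y+1+y)$. It rises until $e^y(y-1)=1$ and falls afterwards, so $y_0\approx1.278$. This distribution is IFR. Here the reversal under large shocks arises because failed banks pass part of their losses to outside creditors.

## 6 Conclusions

Under Assumptions 3 and 5, the hazard rate of net worth decides whether the complete network gives the best price, the worst price, or the same price distribution as every other connected network. This bears on stress tests that fill in unobserved exposures by spreading them evenly. In this model, such a test is optimistic under IFR and pessimistic under DFR.

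Two questions remain open. For the complete network to minimize equilibrium failures, we have shown that log-concavity is sufficient and IFR is necessary, but we have not found the exact condition. Under equal seniority, we have not determined the safest network when short cycles are allowed.

## References

[1] D. Acemoglu, A. Ozdaglar and A. Tahbaz-Salehi (2015). Systemic risk and stability in financial networks. *American Economic Review* 105, 564–608.

[2] F. Allen and D. Gale (2000). Financial contagion. *Journal of Political Economy* 108, 1–33.

[3] H. Amini and Z. Feinstein (2020). Optimal network compression. arXiv:2008.08733.

[4] H. Amini, D. Filipović and A. Minca (2016). Uniqueness of equilibrium in a payment system with liquidation costs. *Operations Research Letters* 44, 1–5.

[5] A. Cabrales, P. Gottardi and F. Vega-Redondo (2017). Risk sharing and contagion in networks. *Review of Financial Studies* 30, 3086–3127.

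[6] N. Chen, X. Liu and D. D. Yao (2014). Modeling financial systemic risk — the network effect and the market liquidity effect. Manuscript. Revised version in *Operations Research* 64 (2016), 1089–1108.

[7] R. Cifuentes, G. Ferrucci and H. S. Shin (2005). Liquidity risk and contagion. *Journal of the European Economic Association* 3, 556–566.

[8] J. R. Donaldson, G. Piacentino and X. Yu (2026). Systemic risk in financial networks revisited: debt dilution as a backdoor bail-in. arXiv:2608.13979.

[9] B. Efron and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

[10] L. Eisenberg and T. H. Noe (2001). Systemic risk in financial systems. *Management Science* 47, 236–249.

[11] P. Glasserman and H. P. Young (2015). How likely is contagion in financial networks? *Journal of Banking and Finance* 50, 383–399.

[12] A. W. Marshall and I. Olkin (1974). Majorization in multivariate distributions. *Annals of Statistics* 2, 1189–1200.

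[13] M. Nuyens (2004). The Foreground-Background queue: a survey. arXiv:math/0412182.

[14] R. Righter and J. G. Shanthikumar (1989). Scheduling multiclass single server queueing systems to stochastically maximize the number of successful departures. *Probability in the Engineering and Informational Sciences* 3, 323–333.

[15] R. Righter and J. G. Shanthikumar (1992). Extremal properties of the FIFO discipline in queueing networks. *Journal of Applied Probability* 29, 967–978.

[16] J. M. Steele (1986). An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* 14, 753–758.

## A Proof of Main Results

### A.1 Proofs for the Results in Section 2

**Proof of Lemma 1.** *Step 1: comparison.* Let $\Sigma e>0$, let $\lambda$ solve (2), and let $\lambda'$ be as in (i). Then $z=(\lambda'-\lambda)^+$ satisfies $z\le zP$. Both sides have the same sum, so $z=zP$. By irreducibility, $z$ is zero or strictly positive. In the second case $\lambda'>0$, so $\lambda'\le\lambda'P-e$ and $\Sigma e\le0$, a contradiction. This proves comparison, and hence uniqueness.

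*Step 2: the caps.* Equation (1) has a solution by Tarski's theorem. For any solution, the numbers $u_j-\lambda_j$ sum to zero and are at least $-e_j^-$. Each is therefore at most $\Sigma e^-$, which gives

$$\lambda_j\ge p_{ij}\lambda_i-\Sigma e^-.$$

Give a path $i_0,\dots,i_k$ the length $\sum_{l=1}^k(p_{i_0i_1}\cdots p_{i_{l-1}i_l})^{-1}$. Let $\Gamma(P)$ be the maximum, over ordered pairs of banks, of the least length of a path between them.

Suppose $\min_i\ell_i>\Gamma(P)\Sigma e^-$. If $\lambda_i=\ell_i$ for some $i$, iterating the last inequality along paths gives $\lambda>0$. Then $r=0$ and $\lambda\le\lambda P-e$, so $\Sigma e\le0$. Otherwise $\lambda$ solves (2), so $r=e-u+\lambda$ and $\Sigma r=\Sigma e$. This proves (iii) and the formula for $\Sigma r^P$. Taking $\ell$ large proves existence in (i).

*Step 3.* Monotonicity follows from comparison. Monotonicity and the formula for $\Sigma r^P$ give the Lipschitz bound, one coordinate at a time. The graph of $r^P$ is a finite union of polyhedra, so $r^P$ is piecewise linear. □

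**Proof of Lemma 2.** We may assume $\Sigma e>0$. Put $a=\sum_i\big(\lambda_i/\sum_{l\ne i}m_l\big)$. If $\lambda_j=0$, then $u_j=m_ja$. If $\lambda_j>0$, then $e_j<u_j\le m_ja$. This proves the formula.

For $m_j=\varepsilon^j$, let $j$ be the first survivor. Then $\varepsilon^ja<e_j$, so each later coordinate of $r^P$ is within $\varepsilon e_j$ of that of $e^+$. Earlier coordinates vanish, and $\Sigma r^P=\Sigma r^\sharp$. Hence $\|r^P-r^\sharp\|_1\le2n\varepsilon\max_ie_i$. □

**An interpolation.** We let the network allocate losses up to a time $t$, and let a benchmark rule allocate the rest.

For $t\ge0$ let $e(t)=X-t$. For $-1\le t\le0$, let $e_i(t)=X_i$ for sound banks and $e_i(t)=(1+t)X_i$ for shocked banks. Put $\rho(t)=r^P(e(t))$ and $M(t)=\Sigma\rho(t)$. While $M(t)>0$, let $\lambda(t)$ solve (2) and put $u(t)=\lambda(t)P$. The vector $u(t)$ increases with $t$, from $u(-1)=0$.

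For $\delta\ge0$ and $t\ge\delta$, set $r(t,\delta)=\rho(\delta)$. For $t\le\delta$, set

$$y=\big(\rho(t)-(\delta-t^+)\big)^+ .$$

Thus $y_i=(X_i-\delta-u_i(t))^+$ if $M(t)>0$, and $y\ge\rho(\delta)$. We obtain $r(t,\delta)$ by reducing $y$ to the total $M(\delta)$ in one of two ways.

- **Version I.** Put $r_i=y_i\wedge(X_i-\delta-a)^+$, with $a\ge0$ chosen to give this total.
- **Version II.** Order the banks with $\rho_i(t)>0$ by decreasing $u_i(t)$, breaking ties by index, and exhaust them in that order. That is, $r_i=y_i\wedge\big(M(\delta)-\sum_{j\text{ after }i}y_j\big)^+$.

At $t=-1$, Version I gives $r^\circ(X-\delta)$ and Version II gives $r^\sharp(X-\delta)$.

Fix an upper bound $\delta_0$ for $t$ and $\delta$. Given a nonempty $A\subset\mathcal S$ and the values $X_{A^c}$, define a *reference system* by setting $X_i=W+n\delta_0+1$ for $i\in A$. Sound banks lose at most $W+n\delta$ in total, so all of $A$ survives there. In the reference system, let

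$$b_i(t,\delta)=X_i-r_i(t,\delta),\qquad i\in A,$$

and let $\Omega$ be the set of $(t,\delta)$ at which the survivors are exactly $A$. Both $b$ and $\Omega$ depend only on $A$ and $X_{A^c}$.

**Lemma 13.** *Both versions have the following properties.*

*(a) For each $X$, $r(t,\delta)$ is piecewise linear. It is Lipschitz with a nonrandom constant, except that in Version II it may jump at a bounded number of times $t$ when the order changes. Also, $r(t,\delta+\eta)\le(r(t,\delta)-\eta)^+$ for $\eta\ge0$.*

*(b) The survivors at $(t,\delta)$ are exactly $A$ if and only if $(t,\delta)\in\Omega$ and $X_A>b(t,\delta)$. In that case $r_A=X_A-b$.*

*(c) Put $v=\partial_tb$ and $g=\partial_\delta b-1$. If $t>\delta$, then $v=0$. At points of $\Omega$ with $t<\delta$, outside finitely many lines, we have $\Sigma v=0$ and $g\ge0$, and there is a nonempty $J\subset A$ such that*

$$v_i\ge0\quad\text{and}\quad g_i=0\qquad\text{for }i\in A\setminus J .$$

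*Every $j\in J$ minimizes $b_j$ over $A$ in Version I, and maximizes it in Version II. For fixed $\delta$, the statements on $v$ and $J$ hold for all but finitely many $t$.*

*(d) In Version II, let $\Phi(t)$ be a bounded functional of the path $\delta\mapsto r(t,\delta)$ that is symmetric in the banks and continuous in $t$ for each fixed order. Suppose that, for each support of $\rho(t)$, it either does not depend on the order or depends only on the part $\delta\ge t^+$ of the path. Then the sum of the jumps of $\Phi$ has mean zero.*

*Proof.* (a) By Lemma 1, $y$ and $M$ are piecewise linear and Lipschitz. For a fixed order, the formula of Version II inherits both properties. So does Version I, because adjusting $a$ moves all coordinates in the same direction, by a total equal to the error in the sum.

The support of $\lambda(t)$ grows with $t$, so $u(t)$ has at most $n+2$ linear pieces. This bounds the number of changes of order.

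For the network, the last inequality holds because $u$ increases. For $\delta\ge t$, the vector $(r(t,\delta)-\eta)^+$ has sum at least $(M(\delta)-n\eta)^+=M(\delta+\eta)$, and $r(t,\delta+\eta)$ is obtained from it by continuing the same reduction.

(b) Uniqueness in (2) gives the following fact:

(∗) If all banks in $A$ survive in $\rho(\tau)$, then replacing each $X_i$, $i\in A$, by any value above $\tau^++u_i(\tau)$ leaves $\lambda(\tau)$ unchanged.

Suppose that the survivors at $(t,\delta)$ are $A$ for some $X$, and put $b'=X_A-r_A$. Then $b'\ge\delta+u_A(t\wedge\delta)$. Replace $X_A$ by any $X'_A>b'$. By (∗), $u(t\wedge\delta)$ and the order are unchanged. The vector equal to $X_A'-b'$ on $A$ and zero elsewhere has the required form and total, so it is the new $r(t,\delta)$. Applying this to the reference values gives $(t,\delta)\in\Omega$ and $b'=b$. Starting from the reference system gives the converse.

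(c) On $\Omega$, the sum $\Sigma b=n\delta-\Sigma X_{A^c}$ does not depend on $t$. Part (a) gives $g\ge0$.

In Version I, $b_i=\delta+\max(u_i(t),a)$. Let $J$ be the set of minimizers. In Version II, let $J$ consist of the first bank $j$ of $A$ in the order, so that $b_j\ge\delta+u_j(t)$. In both versions, every $i\notin J$ has $b_i=\delta+u_i(t)$ near the point considered. The claims follow.

(d) Fix $A$ and $X_{A^c}$. By (∗), a jump at which $\rho(t)$ has support $A$ can occur only at one of the finitely many times when the order of $A$ changes in the reference system. At such a time, the event that the support is $A$ is either empty or the orthant $X_A>t^++u_A(t)$.

The orders just before, at, and just after $t$ all list $A$ by decreasing $u_i(t)$. They therefore differ by permutations of banks with equal $u_i(t)$. Permuting the $X_i$ in the same way preserves the orthant and the density. For $\delta\ge t^+$, it turns the path under one order into a relabelling of the path under the other. So the jump integrates to zero over the orthant. Sum over the times and over $A$, and integrate over $X_{A^c}$. □

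**Proof of Theorem 4.** Fix $\delta$ and a smooth increasing function $\psi$. Let $\Phi(t)=\psi(T_c(r(t,\delta)))$. By Lemma 13(a) and (d),

$$\mathbb E\Phi(\delta)-\mathbb E\Phi(-1)=\mathbb E\int_{-1}^{\delta}\Phi'(t)\,dt .$$

Split the right side according to the survivor set $A$, and fix $X_{A^c}$ and $t$. The empty set contributes nothing. By Lemma 13(b), integration over $X_A$ leaves $\sum_{i\in A}v_iI_i$, where

$$I_i=\int_{\mathbb R_+^A}\psi'(T_c(r))\,1\{r_i<c\}\prod_{l\in A}f(b_l+r_l)\,dr .$$

We claim that under IFR, $b_i\ge b_j$ implies $I_i\ge I_j$. Only points where exactly one of $r_i,r_j$ is below $c$ contribute to $I_i-I_j$. Call that coordinate $x$. The function $T_c$ is symmetric and does not depend on the other coordinate, so we can integrate the latter over $[c,\infty)$. It remains to show that

$$f(b_i+x)\bar F(b_j+c)\ \ge\ f(b_j+x)\bar F(b_i+c)\qquad\text{for almost all }x\in(0,c).$$

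This is trivial if $\bar F(b_i+c)=0$. Otherwise it holds because, with $h=f/\bar F$, the ratio

$$\frac{f(b+x)}{\bar F(b+c)}=h(b+x)\exp\int_{b+x}^{b+c}h$$

increases in $b$. This proves the claim.

In particular, $I_j$ has a common value $I_J$ on $J$. Since $\Sigma v=0$,

$$\sum_{i\in A}v_iI_i=\sum_{i\notin J}v_i(I_i-I_J).$$

By Lemma 13(c), this is nonnegative in Version I and nonpositive in Version II. The inequalities for $T_c$ follow. Under DFR the claim is reversed, and so are both signs. Finally, $T_c(r)/c\to K(r)$ as $c\to0$, and stochastic order is preserved under limits. □

### A.2 Proofs for the Results in Section 3

**Proof of Lemma 6.** Put $c=\bar s-\delta$. When $\Sigma(X-\delta)\ge0$, conservation of equity gives

$$C(\delta)=n\bar s-\Sigma X+\sum_i(r_i-c)^+ . \tag{6}$$

Each term decreases in $\delta$, by the last inequality in Lemma 13(a). Otherwise $r=0$ and $C=nc$. So $C$ is continuous and decreasing. By Assumption 5, $R$ is continuous and strictly increasing. Finally, $C(0)\ge0=R(0)$ and $C(\bar\delta)\le n(\bar s-\bar\delta)=R(\bar\delta)$. □

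**Proof of Theorem 7(i).** By Lemma 6, the equilibrium price is at least $q$ exactly when $C(\delta)\le R(\delta)$ at $\delta=(1-q)\bar s$. Apply Theorem 4 with $c=\bar s-\delta$. □

**Proof of Theorem 7(ii).** The equilibrium price depends on the survivors' equity, so we cannot condition on it and apply Theorem 4. We work at the markdown at which the $k$th failure occurs.

*Step 1: reduction.* Extend $R$ to an increasing $C^1$ function on $[0,\infty)$ with bounded derivative. Fix $1\le k\le n$, and define

$$\delta_k(t)=\min\{\delta\ge0:K(r(t,\delta))\ge k\},\qquad Y(t)=\sum_i\big(\bar s-\delta_k-r_i(t,\delta_k)\big)^+-R(\delta_k).$$

By Lemma 6, $Y(\bar s)\ge0$ exactly when $K^P\ge k$. Similarly, $Y(-1)\ge0$ exactly when the benchmark has at least $k$ failures in equilibrium.

Take $0<\varepsilon<R(\bar\delta)$. Let $\psi$ be smooth and increasing, equal to 0 on $(-\infty,-\varepsilon]$ and to 1 on $[0,\infty)$. It suffices to determine the sign of $\mathbb E\psi(Y(\bar s))-\mathbb E\psi(Y(-1))$, and then let $\varepsilon\to0$.

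A positive equity falls at rate at least one in $\delta$. Hence Lemma 13(a) makes $\delta_k$ and $Y$ Lipschitz in $t$ between changes of order. Lemma 13(d) applies to $\psi(Y)$: if $t\ge0$ and $\rho(t)$ has at least $k$ zeros, $Y(t)$ does not depend on the order, and otherwise $\delta_k\ge t^+$. The difference therefore equals

$$\mathbb E\int_{-1}^{\bar s}\psi'(Y)\,Y'\,dt. \tag{7}$$

If $\delta_k=0$, then $Y\ge\bar s$. If $\delta_k\ge\bar s$, then $Y\le-R(\bar\delta)$. So only $0<\delta_k<\bar s$ contributes, and we take $\delta_0=\bar s$.

*Step 2: a change of variables.* Let $A$ be the survivor set just before $\delta_k$, and fix $t$ and $X_{A^c}$. By Lemma 13(b) and continuity,

$$X_A=b(t,\delta_k)+r,\qquad r\in\partial\mathbb R_+^A .$$

The map $(\delta,r)\mapsto b(t,\delta)+r$ is injective, because every $b_i$ increases strictly in $\delta$. It is piecewise linear, with Jacobian $1+g_i$ on the face $r_i=0$. Vectors $r$ with two zero coordinates map to a null set. We may therefore assume $|A|=n-k+1$.

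Conversely, for such $A$, every interior point $(t,\delta)$ of $\Omega$ and every $r\in\partial\mathbb R_+^A$ give a vector $X$ with $\delta_k(t)=\delta$. The boundary of $\Omega$ and the exceptional lines of Lemma 13(c) contribute nothing to (7). Neither does the region $t>\delta$.

*Step 3: the derivative.* On the face $r_i=0$, the markdown $\delta_k$ locally solves $b_i(t,\delta_k)=X_i$. Thus $\delta_k'=-v_i/(1+g_i)$. The identity (6) holds for $r(t,\delta_k)$, so with $c=\bar s-\delta_k$,

$$Y'=-\sum_{l:\,r_l>c}(v_l+g_l\delta_k')-R'\delta_k'$$

almost everywhere. Multiplying by the Jacobian gives

$$(1+g_i)Y'=R'v_i-\sum_{l:\,r_l>c}v_l+\sum_{l:\,r_l>c}(v_ig_l-v_lg_i). \tag{8}$$

For fixed $(t,\delta)$, let $\mu$ be the measure on $\partial\mathbb R_+^A$ with density $\psi'(Y)\prod_{l\in A}f(b_l+r_l)$. Here $Y=T_c(r)-R(\delta)$ is symmetric in $r$. Put

$$\alpha_i=\mu(r_i=0),\qquad\beta_i=\mu(r_i\le c),\qquad\omega_{il}=\mu(r_i=0,\ r_l>c).$$

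Since $\Sigma v=0$, the integral of (8) against $\mu$ is

$$\sum_iv_i(R'\alpha_i+\beta_i)+\sum_{i,l}v_ig_l(\omega_{il}-\omega_{li}). \tag{9}$$

*Step 4: the sign.* Let $f$ be log-concave and $b_i\ge b_j$. For $x\le x'$,

$$f(b_i+x)f(b_j+x')\ge f(b_j+x)f(b_i+x').$$

So the density of $\mu$ at a point with $r_i<r_j$ is at least its density at the point with these two coordinates exchanged. It follows that $\alpha_i\ge\alpha_j$, $\beta_i\ge\beta_j$ and $\omega_{ij}\ge\omega_{ji}$, with equality when $b_i=b_j$.

Write $\alpha_J$ and $\beta_J$ for the common values on $J$. Because $\Sigma v=0$ and $g$ vanishes outside $J$, (9) equals

$$\sum_{i\notin J}v_i\Big[R'(\alpha_i-\alpha_J)+(\beta_i-\beta_J)+\sum_{l\in J}g_l(\omega_{il}-\omega_{li})\Big].$$

Here $v_i$, $g_l$ and $R'$ are nonnegative. Each difference is nonnegative in Version I and nonpositive in Version II. Thus (7) has the required sign in both versions. If $f$ is log-convex, all the differences change sign. □

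**Proof of Theorem 7(iii).** Take $Q(s)=1-s/(3n\bar s)$ and let $\bar s\to0$. Then $\delta^*\to0$. For small $\bar s$, a bank that survives at $\delta=0$ survives in equilibrium and sells nothing. Every other bank fails and sells everything. Hence

$$K^P\to K(r^P(X)),\qquad q^P\to1-K(r^P(X))/(3n).$$

Either hypothesis therefore implies $K(r^\circ(X))\le_{st}K(r^P(X))$.

Given $x,y>0$, put $z=(x+y)/2$ and $W=(n-1)z$. Let the shocked bank divide its debt in the proportions $x:y:z:\dots:z$, and let every sound bank owe only the shocked bank. This network is connected. No sound bank fails with probability $\bar F(x)\bar F(y)\bar F(z)^{n-3}$, against $\bar F(z)^{n-1}$ in the complete network.

It follows that $\bar F(x)\bar F(y)\le\bar F(z)^2$; if $\bar F(z)=0$, both sides vanish. Since $\bar F$ is continuous, it is log-concave. The reversed hypotheses give log-convexity in the same way. □

**Proof of Corollary 8.** The exponential density is both log-concave and log-convex, and only exponential laws are both IFR and DFR. Theorem 7 thus gives invariance and its converse.

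To obtain (4), use the complete network. By Lemma 2, sound bank $i$ loses $X_i\wedge z$, where $z$ is raised until $\sum_{i\in\mathcal S}(X_i\wedge z)=W+n\delta$ or all banks have failed. On the clock given by this total loss, failures occur at the constant rate $h$, by memorylessness. So $(|\mathcal S|-\Pi)^+$ banks survive, with independent exponential equities. Now use $C(\delta)=nq\bar s-\sum_i(r_i\wedge q\bar s)$ and Lemma 6. □

**Proof of Corollary 9.** In the first case let $P'=P$. In the second, spread the missing mass of each row over its off-diagonal entries, which gives a connected stochastic matrix $P'\ge P$.

An equilibrium with markdown $\delta$ satisfies $\lambda\le(\lambda P'-e)^+$. Lemma 1(i) gives $r\ge r^{P'}(X-\delta)$, which is trivial if $\Sigma e\le0$. By (3) and market clearing, $R(\delta)$ is at most the cash sought under $P'$ at $\delta$. Lemma 6 shows that the price is at least $q^{P'}$. By monotonicity, there are at most $K^{P'}$ failures. Apply Theorem 7 to $P'$. □

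### A.3 Proofs for the Results in Section 4

Fix $q$. Let $U_i=m_ix_i$ be the loss that bank $i$ would receive if its net worth were too large for it to fail. Then $x_i$ is independent of $X_i$. Whenever bank $i$ survives in the actual system, or $e_i>U_i$, the same $\lambda$ solves both systems. Hence

$$r_i=(e_i-U_i)^+=m_i(X_i-\delta-x_i)^+ .$$

Since $qs_i=(m_iq\bar s-r_i)^+$, we obtain

$$\mathbb ED(q)=\sum_im_i\,\mathbb E\varphi_1(x_i),\qquad q\,\mathbb EV(q)=\sum_im_i\,\mathbb E\varphi_2(x_i). \tag{10}$$

**Proof of Proposition 10.** Let $\Psi_1$ and $\Psi_2$ vanish on $(-\infty,0]$, and for $x>0$ let

$$\Psi_1'(x)=\frac{f(x)}{\bar F(x)},\qquad\Psi_2'(x)=1-\frac{\bar F(x+q\bar s)}{\bar F(x)}.$$

Differentiation shows that $\varphi_k(x)-\mathbb E\Psi_k(X_1\wedge(\delta+x))$ is constant in $x\ge0$. Up to constants, the two quantities in (10) therefore equal $\mathbb E\sum_im_i\Psi_k(b_i)$, where $b_i=X_i-r_i/m_i$.

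For each $X$, we have $X_i\wedge\delta\le b_i\le X_i$, and $\sum_im_ib_i$ is the same in all connected networks. If all banks fail, $b=X$ in every network. Otherwise, by Lemma 2, the complete network has $b_i^\circ=X_i\wedge z$ for a common level $z$. Under IFR, $\Psi_k'$ increases on $(0,\infty)$, so

$$\Psi_k(b_i)-\Psi_k(b_i^\circ)\ge\Psi_k'(z)(b_i-b_i^\circ).$$

Indeed, either $b_i^\circ=z$ or $b_i\le b_i^\circ<z$, and $b_i=b_i^\circ$ if $X_i\le0$. Multiplying by $m_i$ and summing makes the right side vanish. Under DFR the inequality is reversed. (If $z=0$, then $b=b^\circ$ and there is nothing to prove.) □

**Proof of Theorem 11.** *Step 1: conservation.* Define $\Delta=-\sum_im_i\mathbb EG(x_i)$. By independence,

$$\Delta=-\mathbb E\sum_i\big[U_i-\kappa(U_i-e_i)^+\big].$$

If $\kappa=1$, the bracket is $e_i-r_i$. Then $\Delta=\mathbb E(\Sigma e)^-$, which lies in $[0,\sigma\sqrt H]$ by aggregate solvency.

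If $\kappa<1$, equation (2) is a monotone contraction. Thus $u_i\ge U_i$, with equality when $e_i\ge U_i$, and $\lambda_i=(U_i-e_i)^++u_i-U_i$. Since $\Sigma u=\kappa\Sigma\lambda$,

$$\Delta=(1-\kappa)\,\mathbb E\sum_i(u_i-U_i)\ge0 .$$

Suppose also that (5) holds. Then $y=\max_iu_i/m_i$ satisfies $y\le\kappa'(y+w+\bar s)$, so $x_i\le y\le\bar x$. Likewise $a\le\bar x$, because $\kappa\le\kappa'$.

Let $\zeta\ge0$ be the fall in $\lambda$ when bank $i$ is made unable to fail. Then $\zeta_i=\lambda_i$, and $\zeta_j\le(\zeta P)_j$ for $j\ne i$. Hence $\zeta_j\le\lambda_iz_{ij}$ for all $j$, and

$$u_i-U_i=(\zeta P)_i\le\lambda_i(z_{ii}-1)\le m_i(\bar x+w+\bar s)(z_{ii}-1).$$

So $\Delta\ge0$ always, and $\Delta\to0$ in both cases of (iii).

*Step 2: means.* Where $G'>0$,

$$\frac{\varphi_1'(x)}{G'(x)}=h_\kappa(\delta+x),\qquad\frac{\varphi_2'(x)}{G'(x)}=\frac1\kappa\Big(1-\exp\Big(-\kappa\int_{\delta+x}^{\bar s+x}h_\kappa\Big)\Big).$$

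Where $G'=0$, both numerators vanish almost everywhere. Let $B_k\ge0$ be the value of the $k$th ratio at $a$.

In case (ii) the ratios decrease, so $\varphi_k(x)\le\varphi_k(a)+B_kG(x)$ for all $x\ge0$. By (10) and Step 1,

$$\mathbb ED(q)\le\hat D(q),\qquad\mathbb EV(q)\le\hat V(q).$$

In case (iii) the ratios increase on an interval containing $a$ and all the $x_i$. The same argument gives $\mathbb ED(q)\ge\hat D(q)-o(1)$ and $\mathbb EV(q)\ge\hat V(q)-o(1)$.

*Step 3: concentration.* The map $e\mapsto r$ is 1-Lipschitz in the $L_1$ norm. For $\kappa=1$ this is Lemma 1. For $\kappa<1$ it holds because $r$ increases in $e$, $\lambda$ decreases in $e$, and $\Sigma r=\Sigma e+(1-\kappa)\Sigma\lambda$. So replacing $X_i$ by an independent copy $X_i'$ changes $qV(q)$ by at most $m_i|X_i-X_i'|$.

The Efron–Stein inequality [9, 16] bounds the variance of a function of independent variables by half the sum of these expected squared changes. Therefore $\operatorname{Var}(qV(q))\le\sigma^2H\to0$ for every sequence of networks.

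*Step 4: complete networks.* As in Lemma 2, $r_j=m_j(X_j-\delta-a_n)^+$ with $a_n=\kappa\sum_i\lambda_i/(1-m_i)$. For $\kappa=1$ we work on the event $\Sigma e>0$, whose probability tends to one. Solving (2) for each $\lambda_j$ shows that $a_n$ is a zero of

$$x\mapsto x-\kappa\sum_j\frac{m_j(x+\delta-X_j)^+}{1-(1-\kappa)m_j}.$$

This function is increasing, and it converges pointwise in probability to $G$. Hence $a_n\to a$. The law of large numbers and monotonicity in $a_n$ then give $V(q)\to\hat V(q)$ and $D(q)\to\hat D(q)$ in probability.

*Step 5: equilibria.* Both $V$ and $D$ decrease in $q$, and $\hat V$ and $\hat D$ are continuous.

Suppose that $V(q)\le\hat V(q)+o_{\mathbb P}(1)$ for each $q$. Choose $q<\hat q$ close to $\hat q$ with $q<Q(\hat V(q))$, or take $q=\hat q$ if $\hat q=Q(\bar s)$. With probability tending to one, $q^*\ge q$ and $D^*\le D(q)$. Together with Steps 2 and 3, this proves (ii).

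Suppose instead that $V(q)\ge\hat V(q)-o_{\mathbb P}(1)$ for each $q$. Monotonicity and a finite grid make this bound uniform in $q$. On $[\hat q+\varepsilon,1]$, the function $q-Q(\hat V(q))$ is bounded below by a positive constant. So with probability tending to one, $q^*\le\hat q+\varepsilon$ and $D^*\ge D((\hat q+\varepsilon)\wedge1)$. This proves (iii).

By Step 4, both arguments apply to complete networks, which proves (i). □

**Proof of Corollary 12.** The modified hazard rate of $X_i$ at $x$ is that of $Y_i$ at $x+w$. If $w\ge y_0$, Theorem 11(ii) applies. If $w+\bar s\le(1-\kappa')y_0$, then $w+\bar s+\bar x\le y_0$, and Theorem 11(iii) applies. □
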